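\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{fact}[equation]{Fact}
\newtheorem{observation}[equation]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{problem}[equation]{Problem}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rot}{Rot}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

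\title{A Dichotomy for Generalized Path Problems\\ over Groups of $2\times 2$ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized path problem, every edge of an acyclic graph transforms a vector of parameters, and one seeks a path that maximizes a linear function of the final vector. Gajjar, Varma, Chatterjee and Radhakrishnan showed that with linear transformations the problem is easy for one parameter and $\NP$-hard for two. We determine which groups of $2\times2$ matrices cause this hardness.

Fix a finite set of rational $2\times2$ matrices, closed under inversion, as the allowed edge weights. If the group it generates is dense in $\SL_2(\R)$ up to scalars, then the problem is $\NP$-hard, and a table of optimal paths can need $2^{n^{\Omega(1)}}$ entries on $n$-vertex graphs. In every other case, there is a polynomial-time algorithm and a table of polynomial size. The tractable cases include all discrete groups of matrices of determinant $\pm1$. We also give a polynomial-time algorithm when the weights are arbitrary integer $2\times2$ matrices of determinant $0$ or $\pm1$, written in binary. For $3\times3$ matrices that problem is $\NP$-hard.
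\end{abstract}

\section{Introduction}

In many path problems the weights along a path are composed rather than added. An edge may turn a departure time into an arrival time, one portfolio into another, or the state of a machine into its next state. Gajjar, Varma, Chatterjee and Radhakrishnan \cite{GVCR21} introduced the Generalized Path Problem (GPP) as a common model for these situations. We study the case of two parameters and linear weight functions without constant terms.

\begin{definition}
A \emph{matrix-weighted graph} is a directed acyclic graph $G=(V,E)$, possibly with parallel edges, with a source $s$, a target $t$, and a real $2\times2$ matrix $M_e$ on every edge $e$. The matrix of a path $P=(e_1,\dots,e_r)$ is $M_P=M_{e_r}\cdots M_{e_1}$. We write $n=|V|$ and assume that every vertex lies on an $s$-$t$ path.
\end{definition}

\begin{problem}[GPP]
\emph{Input:} A matrix-weighted graph and vectors $L,x_0\in\R^2$.\\
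\emph{Output:} An $s$-$t$ path $P$ of maximum value $L\cdot M_Px_0$.
\end{problem}

\begin{problem}[GPP with Preprocessing (PGPP)]
\emph{Input:} A matrix-weighted graph and $L\in\R^2$.\\
\emph{Output:} A table that assigns an optimal path to every $x_0\in\R^2$. Its \emph{size} is the number of paths it uses.
\end{problem}

In statements about running time, all inputs are rational and $N$ denotes their total length in bits.

With one parameter and affine weights, it is enough to remember the largest and the smallest value that can reach each vertex \cite{GVCR21}. With two parameters, one must remember a convex polygon, and the number of its corners can double at each step. Indeed, \cite{GVCR21} prove that GPP is $\NP$-hard for diagonal $2\times2$ matrices. This leaves open which systems of weights are hard. A simple source of tractability is that the weights have few distinct products, but already $\mat1101$ and $\mat1011$ have $2^r$ distinct products of length $r$. We show that what matters is whether the products can approximate every matrix.

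Let $\SL_2^\pm(\R)$ be the group of real $2\times2$ matrices of determinant $\pm1$.

\begin{definition}
For a finite set $\Sigma$ of real $2\times2$ matrices, let $\Gamma(\Sigma)\le\SL_2^\pm(\R)$ be the group generated by $-I$ and the matrices $A/\sqrt{|\det A|}$, for invertible $A\in\Sigma$. We call $\Sigma$ \emph{dense} if the closure of $\Gamma(\Sigma)$ contains $\SL_2(\R)$. We call $\Sigma$ \emph{reversible} if it contains the inverse of each of its invertible members.
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a finite set $\Sigma$ of rational $2\times2$ matrices, and consider graphs whose weights all lie in $\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item If $\Sigma$ is not dense, then GPP and PGPP can be solved in polynomial time, with tables of size $n^{O(1)}$.
\item If $\Sigma$ is dense and reversible, then GPP is $\NP$-hard, and some instances of PGPP need tables of size $2^{n^{\Omega(1)}}$.
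\end{enumerate}
The exponents depend on $\Sigma$.
\end{theorem}

For integer matrices we do not need to fix the set of weights.

\begin{theorem}\label{thm:integer}
Suppose that the weights are integer $2\times2$ matrices written in binary, and let $D\ge1$ be an upper bound on $|\det M_P|$ for all paths $P$ in $G$. Then GPP and PGPP can be solved in time polynomial in $N$ and $D$. In particular, both can be solved in polynomial time if every weight has determinant $0$ or $\pm1$.
\end{theorem}

The algorithm simply computes the polygons, so the work lies in showing that they have few sides. Call two segments \emph{congruent} if an element of the group maps one to the other. For discrete groups we show that the sides fall into polynomially many congruence classes, by comparing the two paths that lead to the ends of a side at a well-chosen moment. We then show that a convex polygon has few congruent sides, since otherwise the group would contain a matrix whose trace is very close to $2$ but different from $2$.

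\paragraph{Our Contributions.} The results are organized as follows.
\begin{enumerate}
\item For weights in $\GL_2(\Z)$, the polygon of reachable vectors has $O(N^{10})$ corners (see Section~\ref{sec:integer}).
\item For every fixed finite set of real weights that is not dense, this polygon has $n^{O(1)}$ corners, whatever the initial vector (see Section~\ref{sec:nondense}).
\item GPP is $\NP$-hard for every fixed dense reversible set of rational weights (see Section~\ref{sec:hard}).
\item For the same sets, PGPP can need tables of size $2^{n^{\Omega(1)}}$ (see Section~\ref{sec:lower}).
\item With constant terms, or with a third parameter, GPP is $\NP$-hard even for integer weights of determinant $1$ written in binary (see Section~\ref{sec:affine}).
\end{enumerate}

\section{Applications and Related Works}

The size of the table is a classical question for parametric paths. With one parameter and affine weights, its worst case is $n^{\Theta(\log n)}$, both when weights are added \cite{G80,C83} and when they are composed \cite{FHS14,GVCR21}. By Theorem~\ref{thm:dichotomy}, such intermediate growth does not occur for a fixed reversible set of rational $2\times2$ matrices.

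\subsection{Applications to Switched Systems}

A switched linear system applies one matrix from a finite set $\Sigma$ at each of $r$ steps. Choosing the best sequence is GPP on a chain of $r$ bundles of parallel edges. Wu and He \cite{WH20} solve this problem by computing convex hulls step by step, an idea also used in \cite{GP13}. They say that $\Sigma$ has the \emph{oligo-vertex property} if the hull has $r^{O(1)}$ corners for every initial vector, and they ask which sets have it. In the plane, they prove the property for commuting sets, for sets with at most one invertible member, for pairs with a common eigenvector, and, by a case analysis, for pairs of $0/1$ matrices.

None of those sets is dense. Theorem~\ref{thm:nondense} gives the property for every finite set of $2\times2$ matrices that is not dense, including every finite subset of $\GL_2(\Z)$. It also allows an arbitrary acyclic graph to constrain the switching. Our lower bounds use such constraints, and so they say nothing about unconstrained switching.

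\paragraph{Example: Three Reversible Operations.} Consider a pair of numbers $(x,y)$ and three operations, each available together with its inverse: add $y$ to $x$, swap $x$ and $y$, and double $x$. Any two of these give a polynomial-time GPP. Adding and swapping stay within $\GL_2(\Z)$, adding and doubling preserve a line, and swapping and doubling preserve a pair of lines. All three together generate the matrices $\mat1{2^{-k}}01$ and their transposes for all $k$. They therefore form a dense set, and GPP is $\NP$-hard.

\subsection{Applications to Products of Integer Matrices}

For finitely generated subsemigroups of $\GL_2(\Z)$, membership is decidable \cite{CK05}, and in $\SL_2(\Z)$ it is $\NP$-complete to decide whether the identity is a member \cite{BHP17}. The result closest to ours in this area is that of Colcombet, Ouaknine, Semukhin and Worrell \cite{COSW19}. They show that it is decidable whether some product $M$ of given matrices in $\GL_2(\Z)$ satisfies $L\cdot Mx_0\ge\lambda$. Their method writes matrices as words in fixed generators, and these words can be exponentially long. Theorem~\ref{thm:integer} answers the same question in polynomial time when the length of the product is bounded by a number given in unary. By contrast, reaching a prescribed vector in an acyclic graph is $\NP$-hard, as the weights $\mat1a01$ encode \textsc{Subset Sum}.

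\paragraph{Example: Continued Fractions.} Label the edges of an acyclic graph with positive integers, so that each path spells a continued fraction $[0;a_1,\dots,a_r]$. Its denominator is the top left entry of the product of the matrices $\mat{a_i}110$. Theorem~\ref{thm:integer} finds a path with the largest, or the smallest, denominator in polynomial time.

\subsection{Related Techniques}

Bochi and Rams \cite{BR16} use planar geometry to show that optimal infinite products of $2\times2$ matrices have zero entropy, under domination and non-overlapping assumptions. Our upper bounds are similar in spirit, but they count finite paths and need neither assumption. The slopes in Section~\ref{sec:integer} are the annular projections of the Farey graph (see \cite{MM00}). Lemma~\ref{lem:track} adapts the standard fact that, in a hyperbolic space, a geodesic stays logarithmically close to any path with the same ends \cite[Chapter~III.H]{BH99}. Logarithmic bounds of this kind yield polynomial-time subset sum algorithms in hyperbolic groups \cite{MNU15}. Our lower bounds combine the chain graph used in the reductions of \cite{GVCR21} with the Solovay--Kitaev algorithm.

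\section{Algorithm for GPP with Matrix Weights}\label{sec:algo}

In this section, we reduce both problems to counting the corners of polygons. For $v\in V$, let
\[
K_v=\conv\{M_Px_0 : P\text{ is an $s$-$v$ path}\}.
\]
To avoid confusion with the graph, we speak of the \emph{corners} and \emph{sides} of a polygon. A segment counts as a polygon with one side, and a point as a polygon with none. The \emph{transposed instance} is obtained by reversing all edges, transposing all weights, and using $L$ as the initial vector.

\begin{theorem}\label{thm:algo}
If every $K_v$ has at most $p$ corners, then GPP can be solved in time polynomial in $N$ and $p$. If the same holds in the transposed instance, then a table of size at most $p$ can be computed in time polynomial in $N$ and $p$.
\end{theorem}

\begin{proof}
We run the algorithm of \cite{WH20} on $G$. Start with $K_s=\{x_0\}$, and compute
\[
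K_v=\conv\bigcup_{e=(w,v)\in E}M_eK_w
\]
in topological order, storing one path for each corner. Every corner has the form $M_Px_0$, so its length in bits is polynomial in $N$. Some corner of $K_t$ is optimal.

For PGPP, note that $L\cdot M_Px_0=x_0\cdot M_P^{T}L$. So for every $x_0$, an optimal path is stored at a corner of the last polygon of the transposed instance. Each corner serves an angular sector of values of $x_0$, and a query is answered by binary search.
\end{proof}

Transposition changes neither determinants nor denseness, and every vertex is the target of a subgraph. It therefore remains to bound the number of corners of $K_t$. We collect the tools that both upper bounds use. Call a segment \emph{proper} if its line misses the origin.

\begin{fact}[Some properties of convex polygons]\label{fact:polygons}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Each corner of the convex hull of a union of polygons is a corner of one of them.
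\item If $H\subseteq K$ are convex polygons and a side of $K$ has both ends in $H$, then it is a side of $H$.
\item All but at most two sides of a convex polygon are proper.
\item A line strictly separates the ends of at most two sides of a convex polygon. Hence the angles that its proper sides subtend at the origin add up to at most $2\pi$.
\end{enumerate}
\end{fact}

These are immediate from convexity. For the last claim, integrate over the lines through the origin.

\begin{observation}\label{obs:singular}
The polygon $K_t$ is the convex hull of at most $2|E|+1$ polygons of the same kind. Each comes from a subgraph of $G$ with only invertible weights, and from an initial vector of the form $M_Px_0$, where $P$ may be empty.
\end{observation}

\begin{proof}
One polygon accounts for the paths with no singular weight. Group the other paths by their last edge $e=(w,v)$ with a singular weight. The set $M_eK_w$ is a segment or a point. We may therefore restart at $v$ from each of its ends, and use only invertible weights from there on.
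\end{proof}

If $v$ lies on an $s$-$t$ path $P$, the \emph{frame} of $P$ at $v$ is the matrix $F$ of the $v$-$t$ subpath of $P$. Since any $s$-$v$ path can be continued along $P$,
\begin{equation}\label{eq:frame}
M_Px_0\in FK_v\subseteq K_t.
\end{equation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\be_1,\be_2$ for the standard basis. We often use that $\|g^{-1}\|=\|g\|\ge1$ for $g\in\SL_2^\pm(\R)$.

\section{Upper Bound for Integer Weights}\label{sec:integer}

In this section, we prove Theorem~\ref{thm:integer}. The main case is the following.

\begin{theorem}\label{thm:unimodular}
If all weights lie in $\GL_2(\Z)$ and $x_0\in\Q^2$, then $K_t$ has $O(N^{10})$ corners.
\end{theorem}

We begin with the lemma on congruent sides, which we also use in the next section. For $0<\eta\le1$, say that a group $\Gamma\le\SL_2^\pm(\R)$ has \emph{trace gap} $\eta$ if no $C\in\Gamma$ of determinant $1$ satisfies $0<|\tr C-2|<\eta$. The group $\GL_2(\Z)$ has trace gap $1$.

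\begin{lemma}\label{lem:congruent}
Let $\Gamma$ have trace gap $\eta$, let $S$ be a proper segment, and let $\Lambda\ge2$. Then a convex polygon $K$ has $O(\eta^{-1}\log^2\Lambda)$ sides of the form $gS$ with $g\in\Gamma$ and $\|g\|\le\Lambda$. The implied constant is absolute.
\end{lemma}

\begin{proof}
We may assume that $K$ has interior points. Let $g_1S,g_2S,\dots$ be the distinct sides in question. Let $u$ be the midpoint of $S$ and $w$ a nonzero vector parallel to $S$, so that $(u,w)$ is a basis. Put $u_i=g_iu$ and $w_i=g_iw$.

Fix three unit linear functionals whose kernels are $60^\circ$ apart. For any vector $z$, at most one of them satisfies $|\xi(z)|<|z|/2$. So for each $i$ we can choose one of them, $\xi$, with $|\xi(u_i)|\ge|u_i|/2$ and $|\xi(w_i)|\ge|w_i|/2$. Put $\varepsilon=\sqrt\eta/2$, and let the \emph{type} of $i$ consist of
\begin{itemize}[noitemsep]
\item the functional $\xi$ and the signs of $\xi(u_i)$, $\xi(w_i)$ and $\det g_i$;
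\item the integer parts of $\log_{1+\varepsilon}|\xi(u_i)|$ and $\log_{1+\varepsilon}|\xi(w_i)|$;
\item whether $K$ and the origin lie in the same half-plane bounded by the line of $g_iS$.
\end{itemize}
The ratios $|u_i|/|u|$ and $|w_i|/|w|$ lie in $[1/\Lambda,\Lambda]$, so there are $O(\varepsilon^{-2}\log^2\Lambda)$ types. We show that no two indices share a type.

Suppose that $i\ne j$ do. Write
\[
u_j=\alpha u_i+pw_i,\qquad w_j=qu_i+\delta w_i.
\]
Then $C=g_i^{-1}g_j$ has determinant $\alpha\delta-pq=1$ and trace $\alpha+\delta$. Also $u_i=\delta u_j-pw_j$.

In the basis $(u_i,w_i)$, the line of $g_iS$ is the set of points with first coordinate $1$. The point $u_j$ is the midpoint of a different side, so it lies in $K$ and off this line. Hence $\alpha<1$ if $K$ lies in the same half-plane as the origin, and $\alpha>1$ otherwise. The same holds for $\delta$, with $i$ and $j$ exchanged. Thus $1-\alpha$ and $1-\delta$ are nonzero and have the same sign.

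Put $\rho=\xi(u_j)/\xi(u_i)$, $\mu=\xi(w_j)/\xi(w_i)$ and $\kappa=p\,\xi(w_i)/\xi(u_i)$. Applying $\xi$ to the formulas for $u_j$ and $u_i$ gives $\rho=\alpha+\kappa$ and $1=\delta\rho-\mu\kappa$. Eliminating $\kappa$, we obtain
\[
\mu(1-\alpha)+\rho(1-\delta)=-(1-\rho)(1-\mu).
\]
Both $\rho$ and $\mu$ lie between $1/(1+\varepsilon)$ and $1+\varepsilon$. The two terms on the left have the same sign, so
\[
0<|\tr C-2|=|1-\alpha|+|1-\delta|\le(1+\varepsilon)\varepsilon^2<\eta.
\]
This contradicts the trace gap.
\end{proof}

Next we simplify the instance in Theorem~\ref{thm:unimodular}. We may assume that $x_0\ne0$ and, after scaling, that it is a primitive integer vector. By adding an edge before the source, we may then assume that $x_0=\be_1$.

By Euclid's algorithm, a matrix in $\GL_2(\Z)$ with $b$-bit entries is a product of $O(b)$ factors in $\GL_2(\Z)$, each upper triangular or equal to $J=\mat0110$. The product of the norms of the factors is $2^{O(b)}$. We subdivide the edges accordingly. Now $n=O(N)$, and every path has a matrix of norm at most $\Lambda=2^{O(N)}$.

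Call two integer vectors $z,\bar z$ \emph{neighbors} if $|\det(z,\bar z)|=1$. The next lemma connects $\be_1$ to each corner by a sequence of neighbors, with few possibilities for each step.

\begin{lemma}\label{lem:walk}
There is a set $\Theta=-\Theta$ of $O(n^2)$ integers, containing $0$, with the following property. For each corner $u$ of $K_t$, there are frames $F_0=I,F_1,\dots,F_q$ of a path $P$ with $M_P\be_1=u$, where $q<n$, whose first columns $f_0,\dots,f_q$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $f_0,\dots,f_q$ are distinct up to sign, and $f_q=\pm u$;
\item for $k<q$, the second column of $F_{k+1}$ is $\pm f_k$, and $F_k^{-1}f_{k+1}=(c,\pm1)$ for some $c\in\Theta$.
\end{enumerate}
In particular, $f_k$ and $f_{k+1}$ are neighbors.
\end{lemma}

\begin{proof}
For each ordered pair of vertices and each of the four diagonals $(\pm1,\pm1)$, consider the paths between them whose matrix is upper triangular with that diagonal. Put the least and the greatest top right entry of these matrices into $\Theta$, together with their negatives and $0$.

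Let $M_P\be_1=u$. Call the first column of a frame, taken up to sign, its \emph{pivot}. Put $a_0=t$. Given $a_k$, let $b_k$ be the vertex of $P$ closest to $s$ that has the same pivot as $a_k$. If $b_k=s$, set $q=k$ and stop. Otherwise, let $a_{k+1}$ be the vertex just before $b_k$ on $P$. Let $F_k$ be the frame at $a_k$. Then (i) holds by construction.

Let $k<q$. The pivot changes along the edge $(a_{k+1},b_k)$, so its weight is $J$. The matrix $T$ of the $b_k$-$a_k$ subpath maps $\be_1$ to $\pm\be_1$, so it is upper triangular. Let $c$ be its top right entry. Since $F_{k+1}=F_kTJ$, it only remains to show that $c\in\Theta$.

The vector $z=(F_kT)^{-1}u$ is primitive and differs from $\pm\be_1$, because $u\ne\pm f_k$. So its second coordinate $z_2$ is nonzero. Replacing the subpath by one whose matrix differs from $T$ only in having top right entry $\bar c$ produces the point $u+(\bar c-c)z_2f_k$ of $K_t$. As $u$ is a corner, this cannot be possible both with $\bar c<c$ and with $\bar c>c$. Hence $c\in\Theta$.
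\end{proof}

\begin{lemma}\label{lem:classesZ}
There is a set of $O(n^8)$ segments such that every proper side of $K_t$ equals $WS$ for some $S$ in this set and some $W\in\GL_2(\Z)$ with $\|W\|\le2\Lambda$.
\end{lemma}

\begin{proof}
Let $Q=[u',u'']$ be a proper side. Apply Lemma~\ref{lem:walk} to both ends, obtaining $F'_i,f'_i$ and $F''_j,f''_j$. Among the pairs $(i,j)$ with $|\det(f'_i,f''_j)|\le1$, choose one with $i+j$ maximal. There is such a pair, namely $(0,0)$.

If $f'_i=\pm f''_j$, then one of the two sequences has a further term, because $u'\ne\pm u''$. That term would give a larger pair. So $f'_i$ and $f''_j$ are neighbors. Let $W\in\GL_2(\Z)$ have these two columns. Then $\|W\|\le2\Lambda$.

\paragraph{Step 1: one of the lines $x=\pm y$ strictly separates the ends of $W^{-1}Q$.}
Use coordinates with respect to the columns of $W$. We claim that $f'_k=(x,y)$ satisfies $|x|>|y|$ for all $k\ge i$. This holds for $f'_i=(1,0)$. Suppose that it holds for $f'_k=(x,y)$, and let $f'_{k+1}=(\bar x,\bar y)$. By maximality, $|\bar x|\ge2$. As the vector is primitive, $|\bar x|\ne|\bar y|$. If $|\bar x|<|\bar y|$, then
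\[
1=|x\bar y-y\bar x|\ge(|y|+1)(|\bar x|+1)-|y||\bar x|\ge3,
\]
which is false. This proves the claim. So $|x|>|y|$ at $u'$, and by symmetry $|x|<|y|$ at $u''$. Hence $x-y$ or $x+y$ changes sign.

\paragraph{Step 2: there are $O(n^3)$ possibilities for $W^{-1}F'_i$.}
Let $f=f'_i$. For a primitive vector $z\ne\pm f$, define its slope to be $\sigma(z)=x/y$, where $(x,y)=(F'_i)^{-1}z$. If $z,\bar z\ne\pm f$ are neighbors, then
\begin{equation}\label{eq:slope}
|\sigma(z)-\sigma(\bar z)|=1/|y\bar y|\le1.
\end{equation}
Since $(F'_i)^{-1}W=\mat1{\pm\sigma(f''_j)}0{\pm1}$, it suffices to show that the integer $\sigma(f''_j)$ is within $3n$ of $\Theta$.

If $i=0$, then $f=f''_0$ and $j\ge1$. We have $\sigma(f''_1)\in\Theta$, and $f''_1,\dots,f''_j$ avoid $\pm f$. The claim follows from \eqref{eq:slope}.

Now let $i\ge1$. Then $\sigma(f'_{i-1})=0$, and following $f'_{i-1},\dots,f'_0$ shows that $|\sigma(\be_1)|\le n$. If $f''_0,\dots,f''_j$ avoid $\pm f$, then $|\sigma(f''_j)|\le2n$. Otherwise $f''_k=\pm f$ for exactly one $k$, with $1\le k<j$, and $|\sigma(f''_{k-1})|\le2n$. By Lemma~\ref{lem:walk}(ii), $f''_{k+1}=cf\pm f''_{k-1}$ for some $c\in\Theta$. As $f''_{k-1}$ is a neighbor of $f$, this gives $\sigma(f''_{k+1})=\sigma(f''_{k-1})\pm c$. The remaining steps change the slope by at most $n$. This proves the claim.

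\paragraph{Step 3: counting.}
By symmetry, there are also $O(n^3)$ possibilities for $W^{-1}F''_j$. Let $F'_i$ and $F''_j$ be the frames at the vertices $v'$ and $v''$. As $Q$ varies, there are $O(n^8)$ possibilities for the polygon
\[
H=\conv\bigl(W^{-1}F'_iK_{v'}\cup W^{-1}F''_jK_{v''}\bigr).
\]
By \eqref{eq:frame}, $H$ lies in $W^{-1}K_t$ and contains both ends of $W^{-1}Q$. So $W^{-1}Q$ is a side of $H$. By Step~1 and Fact~\ref{fact:polygons}(iv), each $H$ has at most four sides that can arise in this way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unimodular}]
By Lemmas~\ref{lem:congruent} and~\ref{lem:classesZ}, $K_t$ has $O(n^8\log^2\Lambda)=O(N^{10})$ proper sides. It has at most two other sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
By Theorem~\ref{thm:algo} and Observation~\ref{obs:singular}, it suffices to bound the number of corners of $K_t$ when all weights are invertible. For a path $P$ from $s$, the lattice $M_P\Z^2$ has index at most $D$ in $\Z^2$. By the Hermite normal form, there are at most $D^2$ such lattices $\mathcal L$, and each has a basis matrix $B_{\mathcal L}$ with entries between $0$ and $D$. We take $B_{\Z^2}=I$.

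Form a graph on the pairs $(v,\mathcal L)$ reachable from $(s,\Z^2)$, where each edge $e=(v,w)$ of $G$ leads from $(v,\mathcal L)$ to $(w,M_e\mathcal L)$. Give this edge the weight $B_{M_e\mathcal L}^{-1}M_eB_{\mathcal L}$, which lies in $\GL_2(\Z)$. The new instance has length polynomial in $N$ and $D$, and $K_t=\conv\bigcup_{\mathcal L}B_{\mathcal L}K_{(t,\mathcal L)}$. Now apply Theorem~\ref{thm:unimodular} to each target $(t,\mathcal L)$.
\end{proof}

\begin{remark}
Unless $\mathsf P=\NP$, the dependence on $D$ cannot be made polynomial in $\log D$. After clearing denominators, the reduction from \textsc{Product Partition} in \cite{GVCR21} uses the integer weights $\diag(a^2,1)$ and $\diag(1,a^2)$.
\end{remark}

\section{Upper Bound for Non-dense Weights}\label{sec:nondense}

In this section, we prove the following theorem. Together with Theorem~\ref{thm:algo}, it gives Theorem~\ref{thm:dichotomy}(i).

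\begin{theorem}\label{thm:nondense}
Let $\Sigma$ be a finite set of real $2\times2$ matrices that is not dense. For every graph with weights in $\Sigma$ and every $x_0\in\R^2$, the polygon $K_t$ has $n^{O(1)}$ corners. The implied constants depend only on $\Sigma$.
\end{theorem}

The main case is that of a discrete group. We need two standard properties of such groups.

\begin{fact}\label{fact:discrete}
Let $\Gamma\le\SL_2^\pm(\R)$ be discrete and finitely generated.
\begin{enumerate}[label=(\roman*)]
\item For $\rho\ge1$, the group $\Gamma$ has $O(\rho^8)$ elements of norm at most $\rho$.
\item The group $\Gamma$ has a positive trace gap.
\end{enumerate}
\end{fact}

\begin{proof}
(i) There is an $\varepsilon>0$ such that $\|\gamma-I\|\ge\varepsilon$ for all $\gamma\ne I$ in $\Gamma$. So distinct elements of norm at most $\rho$ are at distance at least $\varepsilon/\rho$. Now compare volumes in $\R^4$.

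(ii) The image of $\Gamma\cap\SL_2(\R)$ in $\mathrm{PSL}_2(\R)$ is a finitely generated Fuchsian group. Such a group has finitely many conjugacy classes of elliptic elements ($|\tr|<2$). It also has finitely many conjugacy classes of hyperbolic elements ($|\tr|>2$) with $|\tr|$ below any given bound. See \cite[Chapter~10]{B83}. Hence only finitely many traces lie in $[1,3]$.
\end{proof}

For the next two lemmas, fix such a group $\Gamma$ and a constant $\beta\ge2$. Assume that all weights lie in $\Gamma$ and have norm at most $\beta$, and that $|x_0|=1$. Put $R=2\sqrt{\beta n}$. For $u\ne0$ and $\tau\ge1$, let
\[
T_u(\tau)=O_u\diag(\tau,1/\tau),
\]
where $O_u$ is the rotation taking $\be_1$ to $u/|u|$. As $\tau$ grows, the coordinates given by $T_u(\tau)$ magnify the angles near $u$. We show that the frames of a path leading to $u$ keep up with this magnification, until they reach a vector in the following small set:
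\[
\mathcal X=\bigl\{\gamma x_0:\ \gamma\in\Gamma,\ \|\gamma\|\le\beta^n,\ \|\gamma\|\,|\gamma x_0|\le2R^2\bigr\}.
\]

\begin{lemma}\label{lem:track}
The set $\mathcal X$ has $n^{O(1)}$ elements, uniformly in $x_0$. Moreover, for every $s$-$t$ path $P$, with $u=M_Px_0$, there is a $\tau_P\ge1$ such that:
\begin{enumerate}[label=(\roman*)]
\item for every $\tau\in[1,\tau_P]$, some frame $F$ of $P$ satisfies $\|T_u(\tau)^{-1}F\|\le R$;
\item for $\tau=\tau_P$, every such frame satisfies $F^{-1}u\in\mathcal X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Group the elements $\gamma$ in the definition of $\mathcal X$ by the integer $k$ with $2^k\le\|\gamma\|<2^{k+1}$. There are $O(n)$ values of $k$. The columns of $\gamma\,T_{x_0}(2^k)$ have lengths at most $2R^2$ and $2$, so this matrix has norm at most $4R^2$. Hence $\|\gamma_1\gamma_2^{-1}\|\le16R^4$ for any two elements with the same $k$. Fact~\ref{fact:discrete}(i) now bounds $|\mathcal X|$.

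Let $F_0=I,F_1,\dots,F_r=M_P$ be all the frames of $P$, listed from $t$ back to $s$. The function
\[
\varphi(\tau)=\min_i\|T_u(\tau)^{-1}F_i\|
\]
is continuous, equals $1$ at $\tau=1$, and tends to infinity. Let $\tau_P$ be the first point at which $\varphi=R$. Then (i) holds.

For (ii), put $B_i=T_u(\tau_P)^{-1}F_i$, so that $\|B_i\|\ge R$ for all $i$. Let $\ell_i$ be the long axis of the image of the unit disc under $B_i$. Let $\xi_i$ be a unit row vector that vanishes on $\ell_i$. Then $|\xi_iB_i|=1/\|B_i\|\le1/R$. Since $B_{i+1}=B_iM_e$ for some edge $e$,
\[
R\sin\angle(\ell_i,\ell_{i+1})\le|\xi_iB_{i+1}|\le\beta/R.
\]
So the sine is at most $1/(4n)$, and $\angle(\ell_0,\ell_r)\le\pi/8$.

The line $\ell_0$ is vertical, while the vector $B_rx_0=T_u(\tau_P)^{-1}u$ is horizontal. Therefore
\[
\tfrac12|B_rx_0|\le|\xi_rB_rx_0|\le1/\|B_r\|.
\]
If $\|B_i\|\le R$, it follows that $\gamma=F_i^{-1}M_P=B_i^{-1}B_r$ satisfies $\|\gamma\|\,|\gamma x_0|\le2R^2$. As $\gamma$ is the matrix of a subpath, $\|\gamma\|\le\beta^n$. Thus $F_i^{-1}u=\gamma x_0\in\mathcal X$.
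\end{proof}

\begin{lemma}\label{lem:classes}
There is a set of $n^{O(1)}$ segments such that every proper side of $K_t$ equals $gS$ for some $S$ in this set and some $g\in\Gamma$ with $\|g\|\le\beta^n$.
\end{lemma}

\begin{proof}
Let $Q=[u',u'']$ be a proper side. Let $P'$ and $P''$ be paths leading to its ends, named so that $\tau_{P'}\le\tau_{P''}$. Let $\theta\in(0,\pi/2]$ be the angle between the lines spanned by $u'$ and $u''$. Put
\[
\tau=\min\bigl\{\tau_{P'},\,(\sin\theta)^{-1/2}\bigr\},\qquad T'=T_{u'}(\tau),\qquad T''=T_{u''}(\tau).
\]
The matrix
\begin{equation}\label{eq:twoframes}
(T')^{-1}T''=\pm\begin{pmatrix}\cos\theta&\mp\tau^{-2}\sin\theta\\ \pm\tau^2\sin\theta&\cos\theta\end{pmatrix}
\end{equation}
has norm at most $2$. By Lemma~\ref{lem:track}(i), the two paths have frames $F'$ and $F''$, at vertices $v'$ and $v''$, with $\|(T')^{-1}F'\|\le R$ and $\|(T'')^{-1}F''\|\le R$. Hence $\gamma=(F')^{-1}F''\in\Gamma$ has norm at most $2R^2$.

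By \eqref{eq:frame} and Fact~\ref{fact:polygons}(ii), the segment $S=(F')^{-1}Q$ is a side of
\[
H=\conv(K_{v'}\cup\gamma K_{v''}).
\]
By Fact~\ref{fact:discrete}(i), there are $n^{O(1)}$ possibilities for $H$. We count the possibilities for $S$ within a given $H$.

If $\tau=\tau_{P'}$, then the end $(F')^{-1}u'$ of $S$ lies in $\mathcal X$. At most $2|\mathcal X|$ sides of $H$ have an end in $\mathcal X$.

Otherwise $\tau^2\sin\theta=1$. By \eqref{eq:twoframes}, the vectors $(T')^{-1}u'$ and $(T')^{-1}u''$ are parallel to $(1,0)$ and $(\cos\theta,\pm1)$. The sine of the angle between them is at least $1/\sqrt2$. The matrix $(F')^{-1}T'$ maps them to the ends of $S$. It preserves areas and stretches lengths by at most $R$, so it reduces this sine by a factor of at most $R^2$. Thus $S$ subtends an angle of at least $1/(2R^2)$ at the origin. By Fact~\ref{fact:polygons}(iv), $H$ has at most $4\pi R^2$ such proper sides.

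So there are $n^{O(1)}$ possibilities for $S$ in all, and we take $g=F'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nondense}]
By Observation~\ref{obs:singular}, we may assume that all members of $\Sigma$ are invertible. Here we first delete repeated edges, so that $|E|\le|\Sigma|n^2$. We may also assume that $|x_0|=1$.

The closure of $\Gamma(\Sigma)$ is a Lie group. Its Lie algebra $\mathfrak g$ is a subalgebra of the traceless matrices, and is invariant under conjugation by members of $\Sigma$. As $\SL_2(\R)$ is connected and $\Sigma$ is not dense, $\dim\mathfrak g\le2$.

\paragraph{Case 1: $\dim\mathfrak g=0$.} Then $\Gamma(\Sigma)$ is discrete. If all weights have determinant $\pm1$, the theorem follows from Lemma~\ref{lem:classes}, Fact~\ref{fact:discrete}(ii), and Lemma~\ref{lem:congruent} with $\Lambda=\beta^n$.

In general, the number $\rho=\sqrt{|\det M_P|}$ depends only on how often each weight occurs on $P$, and so takes at most $n^{|\Sigma|}$ values. Form the graph on pairs $(v,\rho)$ that records this number, and replace every weight $A$ by $A/\sqrt{|\det A|}$. Then $K_t=\conv\bigcup_\rho\rho K_{(t,\rho)}$, and the bound just proved applies to each $K_{(t,\rho)}$.

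\paragraph{Case 2: $\dim\mathfrak g\in\{1,2\}$.} Linearly independent traceless $2\times2$ matrices do not commute, so one of $\mathfrak g$ and $[\mathfrak g,\mathfrak g]$ is a line. Let $X$ span this line. Then for each $A\in\Sigma$ we have $AXA^{-1}=\lambda_AX$ for some $\lambda_A\ne0$.

If $\det X=0$, every weight preserves the line $\ker X$. In a suitable basis, all weights are upper triangular. The second coordinate of $M_Px_0$ then takes at most $n^{|\Sigma|}$ values, and each horizontal line contains at most two corners.

If $\det X\ne0$, comparing determinants gives $\lambda_A=\pm1$. The group generated by $\Sigma$ then has a subgroup of index at most $2$ that commutes with $X$. That subgroup consists of polynomials in $X$, so it is abelian. A finitely generated group with an abelian subgroup of finite index has polynomial growth. Hence $M_P$ takes only $n^{O(1)}$ values.
\end{proof}

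\section{Hardness of GPP with Dense Weights}\label{sec:hard}

In this section, we prove the first half of Theorem~\ref{thm:dichotomy}(ii). Here and in the next section, $\Sigma$ is a fixed finite set of rational matrices that is dense and reversible.

\begin{theorem}\label{thm:hard}
GPP with weights in $\Sigma$ is $\NP$-hard, even for $L=x_0=\be_1$.
\end{theorem}

We need to simulate rotations by short words over $\Sigma$. We identify a word with its product. The next lemma is the Solovay--Kitaev theorem \cite{DN06} for $\SL_2(\R)$, which is known (see \cite{K15} for general perfect Lie groups). We include a proof in rational arithmetic for completeness.

\begin{lemma}\label{lem:sk}
Given $g\in\SL_2(\Q)$ with $\|g-I\|\le1$ and an integer $k\ge2$, one can find a word over $\Sigma$ of length $k^{O(1)}$ that is within $2^{-k}$ of $g$. The time taken is polynomial in $k$ and the bit length of $g$.
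\end{lemma}

\begin{proof}
A commutator is unchanged when its arguments are scaled, so every commutator of elements of $\Gamma(\Sigma)$ is a word over $\Sigma$. Since $\SL_2(\R)$ is generated by its commutators, the words of determinant $1$ are dense in $\SL_2(\R)$.

Let $m_0$ be a large integer constant, $m_{j+1}=\lceil5m_j/4\rceil$, and $\delta_j=2^{-m_j}$. We define procedures $\mathcal A_j$ that return a word of determinant $1$ within $\delta_j^2$ of their input $g$. By compactness, $\mathcal A_0$ can choose its answer from a fixed finite list.

To compute $\mathcal A_{j+1}(g)$, put $\delta=\delta_j$, $w=\mathcal A_j(g)$ and $h=w^{-1}g=I+O(\delta^2)$. Let $X_+=\mat0100$, $X_-=\mat0010$ and $X_0=\diag(1,-1)$. Since $\tr h-2=-\det(h-I)=O(\delta^4)$, we can write
\[
h=I+xX_++yX_-+zX_0+O(\delta^4),
\]
where $x,y,z=O(\delta^2)$ are rational. The three middle terms are the brackets $YZ-ZY$ of the pairs
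\[
(Y,Z)=\Bigl(\delta X_0,\frac{x}{2\delta}X_+\Bigr),\qquad\Bigl(\delta X_0,-\frac{y}{2\delta}X_-\Bigr),\qquad\Bigl(\delta X_+,\frac z\delta X_-\Bigr).
\]
Each of these six matrices $Y$ has norm $O(\delta)$, and $I+Y$ is within $O(\delta^2)$ of an explicit element of $\SL_2(\Q)$. That element is $I+Y$ itself if $Y$ is nilpotent, and $\diag(1+\delta,(1+\delta)^{-1})$ otherwise. Applying $\mathcal A_j$ to these elements gives, for each pair, words $p=I+Y+O(\delta^2)$ and $q=I+Z+O(\delta^2)$. They satisfy
\[
pqp^{-1}q^{-1}=I+(pq-qp)p^{-1}q^{-1}=I+YZ-ZY+O(\delta^3).
\]
Return $w$ times the three commutators. The error is $O(\delta^3)$ with an absolute constant, which is at most $\delta_{j+1}^2$ if $m_0$ is large enough.

Each level makes seven recursive calls and multiplies the length of the words by at most $13$. The arguments of these calls have bit length linear in that of $g$, the length of $w$, and $m_j$. Since $O(\log k)$ levels suffice, the length and the time are polynomial.
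\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{Set Partition} \cite{GJ79}. Given positive integers $a_1,\dots,a_m$, this problem asks whether $a(\sigma)=\sum_i\sigma_ia_i$ vanishes for some $\sigma\in\{\pm1\}^m$.

Put $A=\sum_ia_i$, $\theta=1/A$ and $\varepsilon=\theta^2/(20m)$. Let $\Rot(\phi)$ denote the rotation by $\phi$. For each $i$, compute words within $\varepsilon$ of $\Rot(a_i\theta)$ and $\Rot(-a_i\theta)$. To do so, approximate each rotation within $\varepsilon/2$ by a rational rotation, and apply Lemma~\ref{lem:sk}. Take vertices $s=v_0,v_1,\dots,v_m=t$, and join $v_{i-1}$ to $v_i$ by two paths whose matrices are these two words. This takes polynomial time.

The $s$-$t$ paths $P_\sigma$ are indexed by sign vectors, and
\[
\|M_{P_\sigma}-\Rot(a(\sigma)\theta)\|\le(1+\varepsilon)^m-1\le\theta^2/10.
\]
Let $b$ be an integer with $|b|\le A$, and take $L=\be_1$ and $x_0=\Rot(-b\theta)\be_1$. The value of $P_\sigma$ is within $\theta^2/10$ of $\cos((a(\sigma)-b)\theta)$. If $a(\sigma)\ne b$, this angle has absolute value in $[\theta,2]$, so its cosine is at most $\cos\theta\le1-\theta^2/3$. Thus
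\begin{equation}\label{eq:gap}
L\cdot M_{P_\sigma}x_0\ \begin{cases}\ge1-\theta^2/10&\text{if }a(\sigma)=b,\\ \le1-\theta^2/5&\text{otherwise.}\end{cases}
\end{equation}
For $b=0$ we have $x_0=\be_1$, and the optimal value decides the instance of \textsc{Set Partition}.
\end{proof}

\section{Lower Bound for PGPP with Dense Weights}\label{sec:lower}

In this section, we use the same graphs to finish the proof of Theorem~\ref{thm:dichotomy}.

\begin{theorem}
For every $m\ge2$, there is an instance of PGPP with weights in $\Sigma$ and $m^{O(1)}$ vertices for which every table has size $2^m$.
\end{theorem}

\begin{proof}
Use the graph from the proof of Theorem~\ref{thm:hard} with $a_i=2^{i-1}$ and $L=\be_1$. Then $\log(1/\varepsilon)=O(m)$, so the graph has $m^{O(1)}$ vertices. The $2^m$ numbers $a(\sigma)$ are distinct. By \eqref{eq:gap}, the path $P_\sigma$ is the only optimal path for $x_0=\Rot(-a(\sigma)\theta)\be_1$. So a table must contain all $2^m$ paths.
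\end{proof}

\section{Hardness of GPP with Affine Weights or Three Parameters}\label{sec:affine}

In this section, we show that Theorem~\ref{thm:integer} is special to linear maps of the plane. We return to the general model of \cite{GVCR21}, in which the weights may be affine maps in any dimension.

\begin{theorem}
With entries written in binary, GPP is $\NP$-hard for weights $x\mapsto Mx+c$ with $M\in\SL_2(\Z)$ and $c\in\Z^2$. It is also $\NP$-hard for linear weights in $\SL_3(\Z)$.
\end{theorem}

\begin{proof}
For an integer $a$, the map $w_a(x,y)=(x+a,\ y+2ax+a^2)$ has the stated form and sends $(x,x^2)$ to $(x+a,(x+a)^2)$. Given an instance of \textsc{Set Partition}, join $v_{i-1}$ to $v_i$ by two edges with weights $w_{a_i}$ and $w_{-a_i}$. Take $x_0=(0,0)$ and $L=(0,-1)$. The path with signs $\sigma$ has value $-a(\sigma)^2$, so the optimum is $0$ exactly when a partition exists. Adding a third coordinate equal to $1$ turns each $w_a$ into a matrix in $\SL_3(\Z)$.
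\end{proof}

\section{Conclusion \& Discussion}

For a fixed reversible set of rational $2\times2$ weights, one condition decides both the complexity of GPP and the size of its tables. Both are polynomial if the set is not dense. Otherwise the problem is $\NP$-hard, and tables can have size $2^{n^{\Omega(1)}}$.

Reversibility is used only in the lower bounds. We leave open the classification of dense sets that are not reversible, such as dense sets of positive matrices. We have also made no attempt to optimize the exponents. The algorithm does not depend on the analysis, so any better bound on the number of corners improves its running time guarantee. Finally, Section~\ref{sec:affine} shows that, for weights written in binary, discreteness does not suffice with three parameters. It would be interesting to know which groups are tractable there.

\end{document}
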